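# Cure rate extrapolation with an unknown end point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under insufficient follow-up, the plateau of the Kaplan–Meier estimator misses part of the susceptible population. The existing extreme value corrections require the domain of attraction to be specified, and in the Weibull domain they also require the end point of the unobserved tail. We ask whether this knowledge is needed. We construct one estimator that uses neither and recovers the missing mass for every extreme value index $\gamma\ne-1$, under the first order condition alone. It also works at $\gamma=-1$ under a second order condition with parameter $\rho\neq-1$. At $(\gamma,\rho)=(-1,-1)$ no estimator can be guaranteed to remove any fixed fraction of the bias. The estimator uses a crude upper bound on the missing mass, which can often be computed from the data but cannot be dispensed with in general. We also prove asymptotic normality around the true cure rate, and find the minimax rate uniformly in $\gamma$.

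**Key Words:** Cure rate; extreme value theory; insufficient follow-up; minimax rate; right censoring.

## 1 Introduction

In many survival studies some subjects never experience the event, and their proportion, the cure rate, is a main object of interest. Maller and Zhou (1992) showed that the plateau of the Kaplan–Meier estimator (KME) estimates it consistently exactly when follow-up is sufficient. This means that the end point $\tau_c$ of the censoring time is at least the end point $\tau_0$ of the susceptible lifetimes. Otherwise, subjects who would fail after $\tau_c$ are counted as cured. We call their proportion the *missing mass*.

Escobar-Bach and Van Keilegom (2019) proposed to recover the missing mass by extreme value extrapolation. They treat the Fréchet domain of attraction, where $\tau_0=\infty$, and the Weibull domain provided that $\tau_0$ is known. But $\tau_0$ lies in the period that the study did not observe. Can the cure rate be extrapolated without it, and without knowing the domain?

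The answer depends on the extreme value index $\gamma$ and the second order parameter $\rho$. Given a vanishing upper bound on the missing mass, a single estimator works for all $\gamma\ne-1$, and also for $\gamma=-1$, $\rho\ne-1$. Extrapolation is impossible at the remaining pair $(-1,-1)$. Without a bound or further regularity it is impossible for each $\gamma\le0$, even when $\gamma$ is known. For $\gamma\ne-1$, an ultimately monotone density removes the need for a prior bound. Finally, the minimax extrapolation error grows like $1/|1+\gamma|$ as $\gamma$ approaches $-1$, until it is of the order of the missing mass itself.

The method of Escobar-Bach and Van Keilegom has been extended to the Gumbel domain by Escobar-Bach, Maller, Van Keilegom and Zhao (2022), and to covariates by Escobar-Bach and Van Keilegom (2023). Beirlant, Bladt and Van Keilegom (2025) give regularized estimators based on many order statistics, separately for Fréchet and Gumbel tails. For uncensored data, Zou, Davis and Samorodnitsky (2020) estimate the number of missing extremes of a Pareto-type sample. The closest work is that of Beirlant, Fraga Alves and Reynkens (2017), who estimate the mass removed by truncation for any $\gamma>-1/2$. They also note that classical estimators of $\gamma$ drift towards $-1$ near a truncation point, and this is the effect we exploit. Their limit theorem under truncation assumes a second order condition, and a number of order statistics proportional to the unknown number of truncated values. For $\gamma\ne-1$ we need neither assumption. We know of no earlier results on this question for $\gamma\le-1/2$.

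Section 2 defines the estimator, and Section 3 states its properties and the lower bounds. Section 4 gives examples. The proofs are in Section 5.

## 2 The estimation method

Let $T\in(0,\infty]$ be the survival time and $C$ an independent censoring time. We observe $n$ independent copies of $(\min(T,C),1_{\{T\le C\}})$. Write $F(t)=\mathbb P(T\le t)=pF_0(t)$, where $0<p<1$ and $F_0$ is a continuous distribution function with right end point $\tau_0\le\infty$. The cure rate is $1-p$.

The law $F_c$ of $C$ and its right end point $\tau_c<\infty$ may depend on $n$, so that follow-up and sample size grow together. We assume, for a fixed $\varepsilon>0$,

$$\mathbb P(C=\tau_c)\ge\varepsilon,\qquad h_n:=p-F(\tau_c)\to0. \tag{C}$$

An atom at $\tau_c$ is also assumed by Escobar-Bach and Van Keilegom (2019). Sufficient follow-up, $h_n=0$, is allowed.

Let $\widehat F_n$ be the KME and $\widehat p_n=\widehat F_n(\tau_c)$. Then $\widehat p_n-p=-h_n+O_{\mathbb P}(n^{-1/2})$, so the missing mass $h_n$ dominates the error when $\sqrt n\,h_n\to\infty$. In that regime we say that an estimator $\widetilde p_n$ *extrapolates* if $(\widetilde p_n-p)/h_n\to0$ in probability.

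### 2.1 Estimation with a known end point

For $y\in(0,1)$, Escobar-Bach and Van Keilegom (2019) estimate

$$p_y(\tau_c)=F(\tau_c)-\frac{\{F(\tau_c)-F(y\tau_c)\}^2}{F(y^2\tau_c)-2F(y\tau_c)+F(\tau_c)}.$$

This is Aitken's extrapolation formula. It equals $p$ when $p-F$ is a geometric progression along the three time points, which is approximately so in the Fréchet domain. In the Weibull domain they first transform time by $t\mapsto1/(\tau_0-t)$. This step matters: for $F_0(t)=1-(1-t)^2$ and $y=1/2$, the untransformed formula tends to $2p$ as $\tau_c\uparrow1$.

### 2.2 Extreme value conditions

Put

$$V(s)=\inf\{t:F(t)\ge p-s\},\quad 0<s<p,\qquad K_\gamma(w)=\int_w^1z^{-1-\gamma}dz .$$

The distribution $F_0$ is in the max-domain of attraction with index $\gamma$, written $F\in\mathcal D_\gamma$, if for some $a(s)>0$

$$\frac{V(ws)-V(s)}{a(s)}\longrightarrow K_\gamma(w)\qquad(s\downarrow0,\ w>0). \tag{2.1}$$

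The convergence is locally uniform, by monotonicity. We write $F\in\mathcal D_{\gamma,\rho}$, with $\rho\le0$, if the usual second order condition also holds: for some $A(s)\to0$ of constant sign,

$$\frac1{A(s)}\left\{\frac{V(ws)-V(s)}{a(s)}-K_\gamma(w)\right\}\longrightarrow\int_w^1z^{-1-\gamma}K_\rho(z)\,dz. \tag{2.2}$$

Then $|A|$ is regularly varying at zero with index $-\rho$. See de Haan and Ferreira (2006, Sections 1.1 and 2.3).

### 2.3 Estimation with an unknown end point

We put the geometric grid on the probability axis, where its origin is the parameter $p$ itself. Fix $\lambda>1$, and let

$$\widehat V(x)=\inf\{t\ge0:\widehat F_n(t)\ge\widehat p_n-x\},\qquad x\ge0,$$

which estimates $V(h_n+x)$. For a trial value $x$ of the missing mass, form the spacings

$$\widehat D_j(x)=\widehat V\big((\lambda^{j-1}-1)x\big)-\widehat V\big((\lambda^j-1)x\big),\qquad j=1,\dots,4.$$

At $x=h_n$ they estimate $V(\lambda^{j-1}h_n)-V(\lambda^jh_n)$. By (2.1) these numbers are nearly geometric in $j$, in every domain. Hence

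$$\widehat\Delta_1(x)=\widehat D_1(x)\widehat D_3(x)-\widehat D_2(x)^2$$

should vanish near $h_n$. In other words, two consecutive estimators of $\gamma$ of the type of Pickands (1975) should agree. We shall see that $\widehat\Delta_1(x)$ has asymptotically the sign of $(1+\gamma)(x-h_n)$.

At $\gamma=-1$ the limit in (2.1) is linear and does not reveal the origin. We then remove the linear part by setting

$$\widehat E_j=\widehat D_{j+1}-\lambda\widehat D_j,\qquad \widehat\Delta_2=\widehat E_1\widehat E_3-\widehat E_2^{\,2}.$$

The asymptotic sign of $\widehat\Delta_2(x)$ turns out to be that of $(1+\rho)(x-h_n)$.

Conditions (2.1) and (2.2) do not control these signs when $x$ is much smaller than $h_n$. We therefore search downwards, from a possibly random bound $s_n\in(0,1)$ satisfying

$$s_n\to0\ \text{in probability},\qquad\mathbb P\big(s_n\ge 2h_n\vee n^{-1/2}\big)\to1. \tag{S}$$

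The bound need not have the order of $h_n$. For instance, $s_n=1/\log n$ serves for all $h_n\le1/(2\log n)$. Define

$$\widehat h_i=\sup\{x\in[0,s_n]:\widehat\Delta_i(x)\widehat\Delta_i(s_n)\le0\},\qquad i=1,2.$$

Our estimator is

$$\widehat p=\widehat p_n+\widehat h,\qquad 
\widehat h=\begin{cases}\widehat h_1&\text{if }|\widehat\Delta_1(s_n)|\log(1/s_n)>\widehat D_2(s_n)^2,\\ \widehat h_2&\text{otherwise.}\end{cases}$$

## 3 Large sample properties

We measure the distance of the tail from a generalized Pareto tail by

$$\omega(s)=\inf_{a>0,\ b\in\mathbb R}\ \sup_{1\le w\le4\lambda^3}\left|\frac{V(ws)-b}{a}-K_\gamma(w)\right|,\qquad\omega(0)=0.$$

Condition (2.1) gives $\omega(s)\to0$, and (2.2) gives $\omega(s)=O(|A(s)|)$. Let $R(t)$ be the number at risk at time $t$, let $N(t)$ be the number of events observed up to $t$, and put $\widehat\sigma_n^2=n(1-\widehat p_n)^2\int R^{-2}dN$.

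**Theorem 3.1.** *Assume (C) and (S).*

*(i) If $F\in\mathcal D_\gamma$ with $\gamma\ne-1$, then*

$$\widehat h-h_n=O_{\mathbb P}\Big(h_n\omega(h_n)+\sqrt{h_n/n}+1/n\Big). \tag{3.1}$$

*In particular $\widehat h/h_n\to1$ in probability whenever $nh_n\to\infty$. If $\sqrt n\,h_n\omega(h_n)\to0$, then*

$$\sqrt n\,(\widehat p-p)/\widehat\sigma_n\overset d\longrightarrow N(0,1). \tag{3.2}$$

*(ii) If $F\in\mathcal D_{-1,\rho}$ with $\rho\ne-1$, and $nh_nA(h_n)^2\to\infty$, then $\widehat h/h_n\to1$ in probability.*

In both cases $\widehat p$ extrapolates when $\sqrt n\,h_n\to\infty$. The limit (3.2) is centred at the true $p$, and its variance is that of the uncorrected KME. If follow-up is in fact sufficient, the correction in (i) is only $O_{\mathbb P}(1/n)$. The rate condition in (ii) holds whenever $h_n$ decreases more slowly than every power of $n$; we do not claim that it is necessary.

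The next theorem shows that the exceptional pair and the bound $s_n$ are both features of the problem. It uses the constant censoring time $C=\tau_c=V(h_n)$.

**Theorem 3.2.** *Let $\widetilde p_n$ be any sequence of estimators.*

*(i) Let $F^*$ be a continuous distribution function on $[0,\infty)$, let $0<b<1$, and let $0<u_n\to0$. For almost every $p\in(0,1)$, the following holds under $F=F^*\wedge p$ for at least one of the sequences $h_n=u_n$ and $h_n=(1-b)u_n/3$:*

$$\mathbb P(|\widetilde p_n-p|>bh_n)\ge1/2\quad\text{for infinitely many }n.$$

*If $F^*$ is the standard exponential distribution, all these $F$ belong to $\mathcal D_{-1,-1}$.*

*(ii) Let $\gamma\le0$, and suppose that $\widetilde p_n$ is consistent at every member of $\mathcal D_\gamma$ when $h_n=n^{-1/4}$. Then there are $F\in\mathcal D_\gamma$ and $h_n\to0$, with $\sqrt n\,h_n\to\infty$, such that $(\widetilde p_n-p)/h_n\to-1$ in probability along a subsequence.*

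In (i), $u_n$ may decrease arbitrarily slowly and may be known. Thus, given a bound and slowly decreasing $h_n$, **extrapolation throughout $\mathcal D_{\gamma,\rho}$ is possible if and only if $(\gamma,\rho)\ne(-1,-1)$.**

By (ii), when $\gamma\le0$ no estimator extrapolates throughout $\mathcal D_\gamma$ for all speeds of $h_n$ at once. Either of two kinds of information removes this obstacle.

**Proposition 3.1.** *Assume (C) and $F\in\mathcal D_\gamma$. The following choices, capped at $1/2$, satisfy (S).*

*(i) Suppose that $\tau_0$ is known. Let $t_n=\sqrt{\tau_c}$ if $\tau_0=\infty$, and $t_n=\tau_0-\sqrt{(\tau_0-\tau_c)_+}$ otherwise. Take $s_n=\widehat p_n-\widehat F_n(t_n)+n^{-1/2}$.*

*(ii) Suppose that $\gamma\ne-1$ and that $F$ has a density which is monotone near $\tau_0$. For $k\ge0$ let $x_k=2^kn^{-1/2}$ and $S_k=\{\widehat V(x_k)-\widehat V(2x_k)\}/x_k$. Take $s_n=\sqrt{x_{\widehat k}}$, where $\widehat k$ is the first $k$ with $S_k\notin(S_0/2,2S_0)$.*

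With choice (ii), $\widehat p$ depends only on the data and on the fixed constant $\lambda$.

Finally we describe the transition at $\gamma=-1$. Fix $\beta,B,\Gamma>0$. For a given censoring law, let $\mathcal F(\gamma,u)$ consist of the $F$ with $1/4\le p\le3/4$ and $u\le p-F(\tau_c)\le2u$ such that $V$ is locally absolutely continuous and, for some $a>0$,

$$-V'(s)=a\,s^{-1-\gamma}\exp\{\ell(s)\},\qquad|\ell(s)|\le Bs^\beta .$$

**Theorem 3.3.** *There is $u_0>0$ such that, for all $n\ge1$, $0<u\le u_0$, $|\gamma|\le\Gamma$, and all censoring laws with $\mathbb P(C=\tau_c)\ge\varepsilon$,*

$$\inf_{\widetilde p_n}\ \sup_{F\in\mathcal F(\gamma,u)}\mathbb E|\widetilde p_n-p|\ \asymp\ \frac1{\sqrt n}+\min\left\{u,\ \frac{u^{1+\beta}+\sqrt{u/n}}{|1+\gamma|}\right\}.$$

*The minimum is read as $u$ at $\gamma=-1$, and all constants depend only on $\beta,B,\Gamma,\varepsilon,\lambda$. The rate is attained by $\widehat p_n+\widehat h_1$ with $s_n=4u$, which does not use $\gamma$, $\beta$ or $B$.*

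For fixed $\gamma\ne-1$ the rate is $n^{-1/2}+u^{1+\beta}$. By (3.1), at a fixed $F$ of this form any bound satisfying (S) gives the same order in probability. Root-$n$ estimation is therefore possible exactly when $u=O(n^{-1/(2+2\beta)})$, whereas the KME needs $u=O(n^{-1/2})$.

## 4 Examples

The following are consequences of Section 3. We do not study small sample performance here.

*Generalized Pareto lifetimes with $\gamma\ne-1$.* These include the exponential and the Beta$(1,\mu)$ distributions, $\mu\ne1$. Here $\omega=0$ and Proposition 3.1(ii) applies, so (3.2) holds however slowly $h_n\to0$.

*Half-Cauchy lifetimes.* Here $V(s)=\cot\{\pi s/(2p)\}$ and $\omega(s)=O(s^2)$. The intervals given by (3.2) are valid when $\tau_c/n^{1/6}\to\infty$. Those centred at the KME need $\tau_c/n^{1/2}\to\infty$.

*Weibull, gamma and lognormal lifetimes.* These have $\gamma=0$ and ultimately monotone densities, so the same automatic estimator extrapolates.

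*A positive density at the end point.* Suppose that $F'(\tau_0-t)=b_0+b_1t^\beta\{1+o(1)\}$ as $t\downarrow0$, with $b_0,\beta>0$ and $b_1\ne0$. Then $\gamma=-1$, $\rho=-\beta$ and $|A(s)|\asymp s^\beta$. Under (S), the missing mass is recovered if $\beta\ne1$ and $nh_n^{1+2\beta}\to\infty$. The case $\beta=1$ arises when a smooth distribution is cut off where its density has non-zero slope. Such families fall under Theorem 3.2(i), as does the uniform family. So among the models simulated by Escobar-Bach and Van Keilegom in the arXiv version of their paper, the uniform is the only one for which $\tau_0$ has to be known.

## 5 Proofs

We write $h=h_n$. The positive constants $c$ and $M$ may change from line to line. Put

$$\xi(x)=F(\tau_c)-F(\widehat V(x))\ge0,\qquad e_n(z)=\sup\{|\xi(x)-x|:0\le x\le z\wedge F(\tau_c)\}.$$

If $\xi(x)<F(\tau_c)$, then $\widehat V(x)$ is an uncensored observation. Since $F$ is continuous, almost surely for all such $x$,

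$$\widehat V(x)=V(h+\xi(x)),\qquad h+\xi(x)>0. \tag{5.1}$$

**Lemma 5.1.** *Let $\mathbb P(C=\tau_c)\ge\varepsilon$. There are an event $\Omega_n$ and a constant $M$, depending only on $\varepsilon$ and a lower bound for $1-p$, such that $\mathbb P(\Omega_n^c)\le M/n$, $\mathbb E\{\widehat p_n-F(\tau_c)\}^2\le M/n$, and, for $z,r,z_0>0$ and $0<\eta\le1$,*

$$\mathbb P(e_n(z)>r,\ \Omega_n)\le\frac{M(z+r)}{nr^2}, \tag{5.2}$$

$$\mathbb P\big(e_n(z)>\eta z^{3/4}z_0^{1/4}\text{ for some }z\ge z_0,\ \Omega_n\big)\le\frac M{\eta^2nz_0}. \tag{5.3}$$

*Under (C), $\sqrt n\{\widehat p_n-F(\tau_c)\}/\widehat\sigma_n$ is asymptotically standard normal.*

**Proof.** Let $\varepsilon'=\varepsilon(1-p)/2$ and $\Omega_n=\{R(\tau_c)\ge\varepsilon'n\}$. Chebyshev's inequality gives $\mathbb P(\Omega_n^c)\le M/n$. The process

$$L(t)=\int_0^t1_{\{R(z)\ge\varepsilon'n\}}\frac{1-\widehat F_n(z-)}{1-F(z)}\left\{\frac{dN(z)}{R(z)}-\frac{dF(z)}{1-F(z)}\right\}$$

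is a martingale with $d\langle L\rangle\le M\,dF/n$. On $\Omega_n$, Duhamel's identity gives $\widehat F_n-F=(1-F)L$ on $[0,\tau_c]$ (Andersen et al., 1993, Section IV.3). This yields the mean square bound. Define

$$W(t)=\{1-F(\tau_c)\}\{L(\tau_c)-L(t)\}-\{F(\tau_c)-F(t)\}L(t).$$

On $\Omega_n$ we have $\widehat p_n-\widehat F_n(t)=F(\tau_c)-F(t)+W(t)$. By Doob's inequality,

$$\mathbb E\sup\{W(t)^2:t\le\tau_c,\ F(\tau_c)-F(t)\le z\}\le Mz/n. \tag{5.4}$$

Suppose that $\Omega_n$ holds and that $|W(t)|<r$ whenever $F(\tau_c)-F(t)\le z+r$. Let $x\le z\wedge F(\tau_c)$. A point $t$ with $F(\tau_c)-F(t)=x+r$ satisfies $\widehat F_n(t)<\widehat p_n-x$, so $\xi(x)\le x+r$. A point with $F(\tau_c)-F(t)=x-r$ similarly gives $\xi(x)\ge x-r$. If either point does not exist in $[0,\tau_c]$, the corresponding inequality is trivial. Hence $e_n(z)\le r$, and (5.2) follows from (5.4).

For (5.3), apply (5.2) with $z=2^{k+1}z_0$ and $r=\eta2^{3k/4}z_0$, and sum over $k\ge0$.

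Finally, $v_n=\int_0^{\tau_c}\{1-F(z)\}^{-2}\{1-F_c(z-)\}^{-1}dF(z)$ is bounded away from $0$ and $\infty$ for large $n$. Both $\widehat F_n-F$ and $(R-\mathbb ER)/n$ tend to zero in probability, uniformly on $[0,\tau_c]$. Thus $n\langle L\rangle(\tau_c)=v_n+o_{\mathbb P}(1)$. The jumps of $\sqrt nL$ are $O(n^{-1/2})$, so the martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1) gives $\sqrt{n/v_n}\,L(\tau_c)\overset d\to N(0,1)$. The integral $n\int1_{\{R\ge\varepsilon'n\}}R^{-2}dN$ has compensator $v_n+o_{\mathbb P}(1)$ and a martingale part of variance $O(1/n)$. This justifies the normalization by $\widehat\sigma_n$. $\square$

The next lemma identifies the missing mass. It will be used with $\theta=h/x$, first for $\alpha=\gamma$ and then for $\alpha=\rho$.

**Lemma 5.2.** *Let $|\alpha|\le\Gamma$, $0\le\theta\le2$ and $\kappa=(1+\alpha)(1-\theta)\ne0$. Put*

$$\phi(z)=(\theta-1+z)^{-1-\alpha},\quad G(w)=\int_w^{\lambda w}\phi,\quad d_j=G(\lambda^{j-1}),\quad g_j=\int_{\lambda^{j-1}}^{\lambda^j}G .$$

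*Then $\kappa^{-1}\log(d_1d_3/d_2^2)\ge c(\lambda,\Gamma)>0$, where $d_1=\infty$ is allowed. If $\alpha\le0$, the $g_j$ are finite and $g_1g_3-g_2^2$ has the sign of $\kappa$.*

**Proof.** For $z>1$ let $Q(z)=\lambda\phi(\lambda z)/\phi(z)$. Then

$$(\log Q)'(z)=\frac{\kappa(\lambda-1)}{(\theta-1+z)(\theta-1+\lambda z)}.$$

For $w>1$, the ratio $m(w)=G(\lambda w)/G(w)$ is the $\phi$-weighted average of $Q$ over $[w,\lambda w]$, and

$$m'(w)=\frac{\lambda\phi(\lambda w)\{Q(\lambda w)-m(w)\}+\phi(w)\{m(w)-Q(w)\}}{G(w)}.$$

Both differences in braces have the sign of $\kappa$, so $m'$ does too. They add up to $Q(\lambda w)-Q(w)$. For $w\in[\sqrt\lambda,\lambda]$, all the values of $\phi,Q,G,m$ involved are bounded away from $0$ and $\infty$, uniformly in $\alpha$ and $\theta$. Hence $(\log m)'/\kappa\ge c$ on that interval. The first claim follows because $d_1d_3/d_2^2=m(\lambda)/m(1+)$.

If $\alpha\le0$, then $G$ has at most a logarithmic singularity at $1$, so $g_1<\infty$. The ratio $g_{j+1}/g_j$ is the $G$-weighted average of $\lambda m$ over $[\lambda^{j-1},\lambda^j]$. The strict monotonicity of $m$ gives the second claim. $\square$

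**Lemma 5.3.** *There is $M_0=M_0(\lambda,\Gamma)$ with the following property. Let $|\gamma|\le\Gamma$, $\gamma\ne-1$ and $0<4\lambda^3h<p$, and put*

$$\zeta=\omega(h)+e_n(4\lambda^3h)/h,\qquad\delta=M_0\zeta/|1+\gamma|.$$

*If $\delta<1/2$, then $\widehat\Delta_1(x)$ has the sign of $(1+\gamma)(x-h)$ for every $x\in[h/2,4h]$ with $|x-h|>\delta h$.*

**Proof.** The hypothesis gives $\zeta<(1+\Gamma)/(2M_0)$, which is as small as we wish if $M_0$ is large. Let $\theta=h/x\in[1/4,2]$. By (5.1), for $j=0,\dots,3$ we have $\widehat V((\lambda^j-1)x)=V(w_jh)$, where $w_j\in[1,4\lambda^3]$ is within $\zeta$ of $1+(\lambda^j-1)/\theta$.

The function $K_\gamma$ is uniformly Lipschitz on $[1,4\lambda^3]$. Its successive decrements along the points $1+(\lambda^j-1)/\theta$ are $\theta^\gamma d_j$, with $\alpha=\gamma$, and these are bounded away from zero. Letting $(a,b)$ approach the infimum that defines $\omega(h)$, we obtain

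$$\left|\log\frac{\widehat D_1(x)\widehat D_3(x)}{\widehat D_2(x)^2}-\log\frac{d_1d_3}{d_2^2}\right|\le M\zeta,$$

with $M$ independent of $M_0$. By Lemma 5.2, the second logarithm has the required sign, and its modulus is at least $c|1+\gamma||x-h|/(4h)>cM_0\zeta/4$. Take $M_0\ge4M/c$. $\square$

**Proof of Theorem 3.1(i).** Relation (2.1) remains true when $w$ is replaced by a positive sequence tending to any $w\ge0$, with the limit in $(-\infty,\infty]$. For $w=0$ and $\gamma\ge0$ this follows from monotonicity, since $K_\gamma(0)=\infty$. For $w=0$ and $\gamma<0$ we also use $\{\tau_0-V(s)\}/a(s)\to-1/\gamma=K_\gamma(0)$ (de Haan and Ferreira, 2006, Lemma 1.2.9).

Let $k_n\to\infty$ with $k_n\le\sqrt n$, and let $I_n=[2h\vee(k_n/n),\,s_n]$. For $x\in I_n$ put $\theta=h/x\in[0,1/2]$. By (5.1) and (5.3) with $z_0=k_n/n$, uniformly on $I_n$,

$$\widehat V((\lambda^j-1)x)=V(w_jx),\qquad0<w_j=\theta-1+\lambda^j+o_{\mathbb P}(1). \tag{5.5}$$

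Along any deterministic sequence with $x\to0$ and $0<w_j\to\theta_0-1+\lambda^j$, the ratio $\{V(w_{j-1}x)-V(w_jx)\}/a(x)$ tends to $d_j$ evaluated at $(\alpha,\theta)=(\gamma,\theta_0)$. Compactness of $[0,1/2]$ and Lemma 5.2 therefore give, with probability tending to one,

$$\inf_{x\in I_n}\frac1{1+\gamma}\log\frac{\widehat D_1(x)\widehat D_3(x)}{\widehat D_2(x)^2}\ge c. \tag{5.6}$$

Taking $x=s_n$ shows that $\mathbb P(\widehat h=\widehat h_1)\to1$.

To prove (3.1) we may pass to subsequences, and assume that $nh$ is bounded or tends to infinity. In the first case, (5.6) gives $\mathbb P(\widehat h_1\le k_n/n)\to1$ however slowly $k_n\to\infty$. Hence $\widehat h_1=O_{\mathbb P}(1/n)$.

In the second case take $k_n=(nh)\wedge\sqrt n$. By (5.6), $\widehat\Delta_1$ has the sign of $1+\gamma$ on $[2h,s_n]$. By (5.2), the quantity $\delta$ of Lemma 5.3 is $O_{\mathbb P}(\omega(h)+(nh)^{-1/2})=o_{\mathbb P}(1)$. That lemma then gives $|\widehat h_1-h|\le\delta h$ with probability tending to one. This proves (3.1).

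Since $\widehat p-p=\{\widehat p_n-F(\tau_c)\}+(\widehat h-h)$, the limit (3.2) follows from Lemma 5.1. $\square$

**Proof of Theorem 3.1(ii).** We use the uniform version of (2.2) due to Drees (1998); see de Haan and Ferreira (2006, Theorem 2.3.6). For $\gamma=-1$ it implies that, after replacing $a$ and $A$ by asymptotically equivalent functions,

$$V(ws)=V(s)+a(s)\big[1-w+A(s)\{J(w)+o(1)\}\big]\qquad(s\downarrow0) \tag{5.7}$$

uniformly over bounded $w>0$. Here $J(w)=(1-w^{1-\rho})/\{\rho(1-\rho)\}$ if $\rho<0$, and $J(w)=w\log w$ if $\rho=0$. In both cases $J$ is continuous on $[0,\infty)$ and $J''(w)=w^{-1-\rho}$.

All remainders below are uniform in $x\in[h/2,s_n]$, and $\theta=h/x$. Potter's bounds give $|A(x)|\ge c|A(h)|(h/x)^{1/4}$. Apply (5.3) with $z_0=h/2$ and with $\eta$ an arbitrarily small multiple of $|A(h)|$. Since $nhA(h)^2\to\infty$, we get $e_n(\lambda^4x)=o_{\mathbb P}(x|A(x)|)$. So (5.5) holds for $j=0,\dots,4$ with remainder $o_{\mathbb P}(|A(x)|)$. By (5.7),

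$$\frac{\widehat D_j(x)}{a(x)}=\lambda^j-\lambda^{j-1}-A(x)\left\{\int_{\lambda^{j-1}}^{\lambda^j}J'(\theta-1+z)\,dz+o_{\mathbb P}(1)\right\}. \tag{5.8}$$

The leading terms cancel in $\widehat E_j$, leaving

$$\frac{\widehat E_j(x)}{a(x)A(x)}=-\lambda\int_{\lambda^{j-1}}^{\lambda^j}\{J'(\theta-1+\lambda z)-J'(\theta-1+z)\}\,dz+o_{\mathbb P}(1)=-\lambda g_j+o_{\mathbb P}(1),$$

where $g_j$ is as in Lemma 5.2 with $\alpha=\rho$. Each $g_j$ is a linear combination of values of $J$, and so is continuous in $\theta\in[0,2]$. Thus $\widehat\Delta_2(x)/\{a(x)A(x)\}^2$ is uniformly approximated by a continuous function of $\theta$ that vanishes only at $\theta=1$ and changes sign there. Since $h/s_n\le1/2$ with probability tending to one, it follows that $\widehat h_2/h\to1$ in probability.

It remains to examine the choice between $\widehat h_1$ and $\widehat h_2$. By (5.8), $\widehat\Delta_1(x)/\widehat D_2(x)^2=A(x)\{q(\theta)+o_{\mathbb P}(1)\}$, where

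$$q(\theta)=-\frac1{\lambda-1}\int_1^\lambda\{J'(\theta-1+z)-2J'(\theta-1+\lambda z)+J'(\theta-1+\lambda^2z)\}\,dz$$

is continuous on $[0,2]$. If $\rho<0$, then $A(s_n)\log(1/s_n)\to0$ in probability, so $\mathbb P(\widehat h=\widehat h_2)\to1$. If $\rho=0$, the integrand equals

$$\log\left\{1+\frac{(\theta-1)(\lambda-1)^2z}{(\theta-1+\lambda z)^2}\right\}.$$

Then $q$ has the sign of $1-\theta$, so $\widehat h_1/h\to1$ in probability as well, and either choice gives the result. $\square$

**Proof of Theorem 3.2.** (i) Put $\mu=(1-b)/3$. Let $\mathcal B_k$ be the measurable set of $p$ such that, for all $n\ge k$, we have $p>u_n$ and $\mathbb P(|\widetilde p_n-p|\le bh)>1/2$ for both $h=u_n$ and $h=\mu u_n$. It suffices to show that each $\mathcal B_k$ is null.

Otherwise, by Steinhaus's theorem, for large $n$ the set $\mathcal B_k$ contains two points of the form $z+u_n$ and $z+\mu u_n$. Give them missing masses $u_n$ and $\mu u_n$ respectively. In both cases the data are a sample from $F^*$ censored at its $z$-quantile. Under this one law, $\widetilde p_n$ falls with probability greater than $1/2$ in each of the intervals $z+u_n[1-b,1+b]$ and $z+\mu u_n[1-b,1+b]$. They are disjoint, which is a contradiction.

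For the exponential distribution, $V(s)=-\log(1-p+s)$. Taylor's formula gives (2.2) with $\gamma=\rho=-1$ and $a(s)=A(s)=s/(1-p+s)$.

(ii) We construct a distribution with infinitely many false end points. The idea is related to the negative results of Delahaye and Germain-Bonne (1980) on convergence acceleration.

On $[0,1]$ let $F^\circ(t)=1-(1-t)^{-1/\gamma}$ if $\gamma<0$, and $F^\circ(t)=1-\exp\{-t/(1-t)\}$ if $\gamma=0$. Fix $p$, let $p_k=p(1-1/k)$ for $k\ge1$, and define $t_k$ by $pF^\circ(t_k)=p_k$. Set

$$F(t)=p_k+(p_{k+1}-p_k)\,F^\circ\!\left(\frac{t-t_k}{t_{k+1}-t_k}\right),\qquad t_k\le t\le t_{k+1},$$

and $F(t)=p$ for $t\ge1$. Then $(p-F)/(p-pF^\circ)\to1$ as $t\uparrow1$, so $F\in\mathcal D_\gamma$ by tail equivalence. For $k\ge2$, the function $F\wedge p_k$ ends with an affine copy of $F^\circ$, and so also belongs to $\mathcal D_\gamma$.

By consistency at $F\wedge p_k$, we can choose increasing $n_k\ge k^8$ such that $\mathbb P(|\widetilde p_{n_k}-p_k|>k^{-2})\le1/k$ when $F(\tau_c)=p_k-n_k^{-1/4}$. The data have the same law under $F$, for which the missing mass is $p/k+n_k^{-1/4}\sim p/k$. Use this $\tau_c$ for $n_k\le n<n_{k+1}$. Then $h_n\to0$ and $\sqrt n\,h_n\to\infty$, and the conclusion holds along $n_k$. $\square$

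**Proof of Proposition 3.1.** (i) Let $z_n=F(\tau_c)-F(t_n)$, which tends to zero. Along indices with $h>0$ we have $z_n/h\to\infty$. Indeed, when $\tau_0=\infty$, an inequality $p-F(t_n)\le Mh$ would give $\sqrt{\tau_c}=\tau_c/t_n\le V(h/2)/V(Mh)$. The right side is bounded, because $V$ is regularly varying (de Haan and Ferreira, 2006, Corollary 1.2.10), whereas $\tau_c\to\infty$. When $\tau_0<\infty$, the same argument applies to $1/(\tau_0-V)$.

By (5.4), $\widehat p_n-\widehat F_n(t_n)=z_n+O_{\mathbb P}(\sqrt{z_n/n})$. This is non-negative, tends to zero in probability, and is at least $z_n/2-O_{\mathbb P}(1/n)$. Hence (S) holds.

(ii) The function $V$ is convex or concave near zero, so (2.1) may be differentiated. Thus $-V'$ is regularly varying with index $-1-\gamma$. Let $m_n=h+n^{-1/2}$ and fix a large $M$. By (5.3), $\xi(x_k)/x_k$ and $\xi(2x_k)/(2x_k)$ tend to one in probability, uniformly over $x_k\le Mm_n$. By (5.1), the uniform convergence theorem for regularly varying functions and the mean value theorem, uniformly over these $k$,

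$$\frac{S_k}{S_0}=\{1+o_{\mathbb P}(1)\}\left(\frac{h+z_k}{h+z_0}\right)^{-1-\gamma}\quad\text{for some }z_k\in[x_k,2x_k].$$

The ratio in parentheses lies in $[1,1+2\eta]$ if $x_k\le\eta h$, and is at least $M/4$ if $x_k\ge Mm_n/2$. Since $\gamma\ne-1$, for small $\eta$ and large $M$ we get $\eta h<x_{\widehat k}\le Mm_n$ with probability tending to one. Taking square roots gives (S). $\square$

**Proof of Theorem 3.3.** *Upper bound.* We always have $|\widehat h_1-h|\le4u$, and $\mathbb E|\widehat p_n-F(\tau_c)|\le Mn^{-1/2}$ by Lemma 5.1. This settles $\gamma=-1$.

Let $\gamma\ne-1$. Integrating $V'$ gives $\omega(h)\le Mu^\beta$ on $\mathcal F(\gamma,u)$. Since $s_n\in[2h,4h]$, Lemma 5.3 gives $|\widehat h_1-h|\le\delta h$ if $\delta<1/2$. Otherwise $|\widehat h_1-h|\le4h\le8\delta h$. Combining these with the bound $4u$,

$$|\widehat h_1-h|\le M\,\frac{u^{1+\beta}+\{e_n(8\lambda^3u)\wedge u\}}{|1+\gamma|}.$$

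By (5.2), the expectation of $e_n(8\lambda^3u)\wedge u$ on $\Omega_n$ is at most $\int_0^u\min\{1,Mu/(nr^2)\}\,dr\le M\sqrt{u/n}$. The event $\Omega_n^c$ contributes at most $4uM/n$ to $\mathbb E|\widehat h_1-h|$.

*Lower bound.* If two members of the class have $\chi^2$ divergence at most $M/n$ per observation, the minimax risk is at least $c$ times the difference of their values of $p$ (Tsybakov, 2009, Theorem 2.2). It suffices to bound the divergence between the laws of $T$ with $(\tau_c,\infty]$ collapsed to a point, since an observation is a function of that variable and $C$.

Call $F$ *pure* if $\ell=0$. A pure member with $p=1/2$ and any prescribed $h\in[u,2u]$ is given by $V(s)=a\int_s^{1/2}z^{-1-\gamma}dz$, with $a$ chosen so that $V(h)=\tau_c$. We use three pairs.

First take the pure $F$ with $h=3u/2$, together with $(1+t)F$, where $t=n^{-1/2}/4$. Both belong to the class, and their divergence is at most $t^2$. This gives the lower bound $cn^{-1/2}$.

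Next let $F_1$ be the pure member with $h=u$, and let $t=\min\{u,Bu^{1+\beta}/|1+\gamma|\}$. Define $F_2$, with total mass $1/2+t$, through the continuous function $V_2$ satisfying

$$V_2(s)=V_1(s-t)\quad(s\ge u+t),\qquad-V_2'(s)=as^{-1-\gamma}\quad(s<u+t).$$

For $s\ge u+t$ we have $|\ell(s)|=|1+\gamma|\log\{s/(s-t)\}\le|1+\gamma|t/u\le Bs^\beta$, so $F_2$ belongs to the class. It agrees with $F_1$ on $[0,\tau_c]$, so the divergence is zero. This gives the lower bound $c\min\{u,u^{1+\beta}/|1+\gamma|\}$.

Finally let $t=\min\{u,\sqrt{u/n}/|1+\gamma|\}$. If $|1+\gamma|>\sqrt u$, then $t\le n^{-1/2}$ and the first pair already gives the lower bound $ct$. Otherwise rescale time so that $\tau_c=1$, put $\alpha=-1/\gamma$, and take

$$F_i(z)=\tfrac12\{\vartheta_i^\alpha-(\vartheta_i-z)_+^\alpha\},\qquad\vartheta_1=1+5u/2,\quad\vartheta_2=\vartheta_1+t.$$

Both are pure. Since $|\alpha-1|\le2|1+\gamma|\le2\sqrt u$, the function $w^{\alpha-1}$ is uniformly close to $1$ on $[u,2]$ when $u_0$ is small. Hence both $F_i$ belong to the class, their densities $f_i$ are close to $1/2$ on $[0,1]$, and their total masses differ by at least $t/4$. By the mean value theorem,

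$$\int_0^1(f_2-f_1)^2\le M(1+\gamma)^2t^2\int_0^1\frac{dz}{(\vartheta_1-z)^2}\le\frac{M(1+\gamma)^2t^2}{u}\le\frac Mn.$$

The same integral bounds $\{F_2(1)-F_1(1)\}^2$, and $1-F_i(1)\ge1/4$. So the divergence is at most $M/n$, which gives the lower bound $ct$. The largest of the three lower bounds has the stated order. $\square$
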